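# How Much Replay Can a Stack of Q-Functions Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

StaQ has two memories: a replay buffer, on which each Q-function is fitted, and a stack of the last $M$ Q-functions, whose average defines the policy. We ask how far the stack can replace the buffer. In a tabular model with horizon $H=1/(1-\gamma)$ and a fresh buffer at each iteration, we determine the loss that remains when the stack is large. With $m$ samples per state-action pair it is at most $4H^2/m$, whereas planning on a single buffer can lose order $\sqrt{H^3/m}$. When an $\epsilon$-softmax behavior policy with $\epsilon\le1/2$ divides $N\ge128H^2$ samples per state among the actions, the worst-case loss for large $H$ is

$$\Theta\Big(\frac{H^2}{N}\sqrt{\min\{H,\ |A|/\epsilon\}}\Big).$$

Purely on-policy collection therefore has horizon exponent $5/2$, and a constant share of uniform actions lowers it to $2$. The lower bound comes from a loss of plasticity. An optimal action that has become rare is systematically undervalued and stays rare, although it is present in every buffer.

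## 1 Introduction

A continual learner can preserve old knowledge by keeping data or by freezing parameters. These two approaches are known as rehearsal and parameter isolation (De Lange et al., 2021). The reinforcement learning algorithm StaQ (Anonymous, n.d.; Davey et al., 2026) uses both. It fits a Q-function on a replay buffer, freezes it, and acts with the softmax of a weighted average of the last $M$ frozen Q-functions.

The reported experiments lean heavily on the second memory. On MuJoCo and MinAtar, StaQ keeps 300 Q-functions but only 50K transitions, against 1M for DQN. The experiments also find that mixing uniform actions into the behavior policy stabilizes learning. The accompanying theory takes the evaluation error as given, so neither the buffer size nor the mixing weight $\epsilon$ appears in it.

In this paper, we ask how small the buffer can be when the stack is large. Averaging suppresses the fluctuations of the fitted Q-functions. However, a Q-function is nonlinear in the transition probabilities, so every fit is also biased. The bias depends on the policy being evaluated, and it feeds back into both the next policy and the next buffer.

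We analyze this loop in three steps. i) We show that the bias is a perturbation of the reward of size at most $2H/m$, for every sample size $m$ and any number of states. ii) We show that StaQ tracks the optimal policy of the perturbed problem, so that its error floor is at most $4H^2/m$. iii) For $\epsilon$-softmax collection we prove matching upper and lower bounds on the floor. For a fixed number of actions, the picture is as follows.

| Method, with $N$ samples per state in the buffer | Worst-case loss |
|---|---|
| Planning on one uniform buffer (known, up to logarithms) | $H^{3/2}/\sqrt N$ |
| Large stack, $\epsilon=0$ | $H^{5/2}/N$ |
| Large stack, constant $\epsilon>0$ | $H^2/N$ |

## 2 Related work

**Error averaging in policy mirror descent.** KL regularization averages evaluation errors in value iteration (Vieillard et al., 2020). For StaQ, Theorem A.6 of Anonymous (n.d.) assumes a uniform error bound $\epsilon_{eval}$, and its guarantee is no smaller than $H^2\epsilon_{eval}/(1-\beta)$, where $\beta$ is the decay factor. Davey et al. (2026) replace this by weighted sums of errors, which may cancel. Analyses of stochastic mirror descent allow a biased estimator and take its bias as an input (Lan, 2022). We determine what fails to cancel when the errors come from a finite buffer, and what this costs.

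**Bias of empirical models.** Mannor et al. (2007) give second-order approximations to the bias of a value function computed from an empirical model. Tang et al. (2021) use a second-order expansion to correct the estimate. Both concern a fixed policy. Our bias identity is an exact counterpart of these expansions. For control with $m$ samples per pair, the minimax loss is $\sqrt{H^3/m}$ up to logarithms (Azar et al., 2013; Agarwal et al., 2020). The stack avoids this limit because it retains information from discarded buffers. In supervised learning, Zhang et al. (2013) show similarly that averaging separately fitted estimators leaves a bias of order $1/m$.

**Techniques.** We use the total variance argument of Azar et al. (2013), the decoupling of one state of Agarwal et al. (2020), and the resampling of one observation of Efron & Stein (1981). Lemma 4.2 builds on the views of policy iteration as Newton's method (Puterman & Brumelle, 1979) and of mirror descent as averaged policy iteration (Nanda & Chen, 2026). It is related to the fact that natural gradient flow passes through regularized optimal policies (Müller & Cayci, 2024).

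## 3 Preliminaries

Consider a finite MDP $(S,A,R,P,\gamma)$ with $|A|\ge2$, known rewards in $[0,1]$ and $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $h(p)=p\cdot\log p$, and fix an entropy weight $0<\tau\le1/\log|A|$.

For a policy $\pi$ and a function $x$ on $S\times A$, write $(\pi x)(s)=\sum_a\pi(a|s)x(s,a)$. Let $P_\pi$ be the state transition matrix and $G^\pi=(I-\gamma P_\pi)^{-1}$. The regularized values

$$V^\pi=G^\pi(\pi R-\tau h(\pi)),\qquad Q^\pi=R+\gamma PV^\pi$$

lie in $[0,2H]$. The loss of $\pi$ is $L(\pi)=\|V^\star-V^\pi\|_\infty$, where $V^\star=\max_\pi V^\pi$. The Bellman operators are

$$T^\pi q=R+\gamma P(\pi q-\tau h(\pi)),\qquad T^\star q=R+\gamma P\Big(\tau\log\sum_ae^{q(\cdot,a)/\tau}\Big).$$

If $\pi\propto\exp(q/\tau)$, then $T^\pi q=T^\star q$. If also $T^\star q=q$, then $\pi$ is optimal in every state. Both facts hold for arbitrary real rewards (Geist et al., 2019). We measure reward perturbations by

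$$\|x\|_G=\max_\mu\big\|G^\mu\mu|x|\big\|_\infty\le H\|x\|_\infty,$$

where $\mu$ ranges over policies.

### 3.1 StaQ with a finite buffer

A buffer contains $n(s,a)\ge1$ draws from $P(\cdot|s,a)$ for each pair, all independent. Let $\hat P$ be their empirical distribution. Hats denote quantities computed with $\hat P$ in place of $P$. Tabular fitted evaluation of $\pi$, run to convergence on the buffer, returns $\hat Q^\pi$.

At iteration $k\ge0$, weight-corrected StaQ uses

$$\pi_k\propto\exp(q_k/\tau),\qquad q_k=\frac{1-\beta}{1-\beta^M}\sum_{i=0}^{M-1}\beta^i\hat Q^{k-1-i}.\tag{1}$$

It then draws a fresh buffer, with counts determined by the past, and stores $\hat Q^k=\hat Q^{\pi_k}$. The initial stack $\hat Q^{-1},\dots,\hat Q^{-M}$ has entries in $[0,2H]$. We call it *empty* if it is zero.

Put $\lambda=1-\beta$. We assume throughout that $\beta^M\le\lambda/2$. This holds for the *default schedule* $\lambda=(\log M)/M$ with $M\ge8$.

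An *$\epsilon$-softmax buffer* with budget $N$ and $\epsilon\in[0,1/2]$ has counts

$$n(s,a)=\big\lceil N\big((1-\epsilon)\pi(a|s)+\epsilon/|A|\big)\big\rceil,\tag{2}$$

where $\pi$ is the current policy. Every action is sampled, even when $\epsilon=0$. We write

$$\Lambda=\min\{H,|A|/\epsilon\},\qquad\text{with }\Lambda=H\text{ if }\epsilon=0.$$

## 4 The error floor of a finite buffer

We first allow arbitrary counts, and then turn to the counts in Eq. 2. All proofs are in App. A.

### 4.1 Buffers with arbitrary counts

Fix a policy $\pi$ and the counts, and define

$$e=\gamma(\hat P-P)\hat V^\pi,\qquad c=\mathbb E[e].$$

The mean $c$ need not vanish, because $\hat V^\pi$ and $\hat P$ use the same samples.

**Theorem 4.1** (Bias as a reward perturbation). *The function $\mathbb E[\hat Q^\pi]$ is the Q-function of $\pi$ under the true transitions and the reward $R+c$. For every state $s$,*

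$$\sum_an(s,a)\,|c(s,a)|\le2H.$$

*In particular, $\|\mathbb E\hat V^\pi-V^\pi\|_\infty\le2H^2\max_{s,a}\pi(a|s)/n(s,a)$.*

Let $c_k$ be this perturbation for the policy and counts of iteration $k$. It changes with $k$, and we do not assume that the iterates converge. The next lemma shows that each iterate nevertheless solves a nearby problem exactly. If all counts are at least $m$, set

$$\iota=\log(2|S||A|),\qquad\nu=2H\sqrt{\lambda\iota/m}+2H\lambda\iota+16H^2\lambda/\tau.$$

**Lemma 4.2** (Tracking). *The policy $\pi_k$ is optimal for the reward $R+r_k$, where $r_k=q_k-T^\star q_k$. Moreover,*

$$r_k=\beta^kr_0+\lambda\sum_{i<k}\beta^{k-1-i}c_i+\zeta_k,\qquad\mathbb E\|\zeta_k\|_\infty\le\nu,\tag{3}$$

$$\mathbb EL(\pi_k)\le2\lambda\sum_{i<k}\beta^{k-1-i}\,\mathbb E\|c_i\|_G+2H\nu+4H^2\beta^k.\tag{4}$$

Theorem 4.1 gives $\|c_i\|_G\le2H^2/m$, and hence the following bound.

**Corollary 4.2.1.** *If all counts are at least $m\ge1$, then $\mathbb EL(\pi_k)\le4H^2/m+2H\nu+4H^2\beta^k$.*

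Under the default schedule and for $k\ge M$, this reads

$$\mathbb EL(\pi_k)\le\frac{4H^2}{m}+\tilde O\Big(\frac{H^2}{\sqrt{mM}}+\frac{H^3}{\tau M}\Big).$$

Accuracy $\delta$ thus needs only $O(H^2/\delta)$ stored samples per pair, and a stack of size $\tilde O(mH/\tau)$ suffices to reach the floor.

### 4.2 Buffers collected by an $\epsilon$-softmax policy

Under Eq. 2, a rare action may receive a single sample, and Corollary 4.2.1 then says nothing. However, a rare action also has little influence on the value against which its samples are scored. The next theorem balances these two effects.

**Theorem 4.3** (Upper bound). *With $\epsilon$-softmax buffers and $N\ge128H^2$, for every MDP, initial stack and $k\ge0$,*

$$\mathbb EL(\pi_k)\le\frac{36H^2\sqrt\Lambda}{N}+3H\nu+5H^2(1-\lambda/2)^k.$$

By Theorem 4.1, the value of the current policy has bias at most $4H^2/N$, whatever $\epsilon$ is. The extra factor $\sqrt\Lambda$ comes from actions that this policy rarely takes, and it cannot be removed.

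**Theorem 4.4** (Lower bound). *There are universal constants $c_*,C_*>0$ with the following property. Let $H\ge C_*$, $|A|\ge2$, $\epsilon\in[0,1/2]$ and $N\ge C_*H\sqrt\Lambda$. Use $\epsilon$-softmax buffers and the default schedule. In each case below there is an MDP such that, for every sufficiently small $\tau$, the stated bound holds simultaneously for all $M\le k\le e^{\sqrt M}$, with probability tending to one as $M\to\infty$.*

*i) From a stack of copies of the optimal Q-function of an earlier task with the same transitions,*
$$L(\pi_k)\ge c_*H^2\sqrt\Lambda/N.$$

*ii) From the empty stack,*
$$L(\pi_k)\ge c_*H^2\sqrt{\min\{H,|A|\}}/N.$$

*iii) From the empty stack, if $|A|\ge3$ and $N\ge H^2$,*
$$L(\pi_k)\ge c_*H^2\sqrt\Lambda/(N\log H).$$

In these MDPs, the optimal action is a fair gamble with a small bonus. Any sample of the gamble changes the estimated value of the current state, which cancels part of that sample's effect on the estimated advantage. We arrange for lucky samples to be cancelled about twice as strongly as unlucky ones. The resulting bias outweighs the bonus once the action's probability rises to about $1/\Lambda$, and stops it from rising further.

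Define the *floor* as the supremum, over MDPs with the given $H$ and $|A|$, entropy weights and initial stacks, of $\limsup_{M\to\infty}\mathbb EL(\pi_M)$ under the default schedule. Since $\nu\to0$ and $(1-\lambda/2)^M\to0$, the two theorems give our main result.

**Corollary 4.4.1.** *For $H$ above a universal constant, $\epsilon\in[0,1/2]$ and $N\ge128H^2$, the floor is $\Theta(H^2\sqrt\Lambda/N)$, with universal constants. For $|A|\ge3$, restricting to the empty stack lowers it by at most a factor $O(\log H)$.*

## 5 Discussion and future work

A large stack improves the dependence on the buffer size from $N^{-1/2}$ to $N^{-1}$, and no further in the worst case. Uniform mixing then helps even when every state and action is already observed, because it limits the weight that a single sample has in the fitted model.

The results have several limits. The model is tabular, samples every state, and does not share transitions between buffers, unlike the deep implementation. The lower bound concerns small $\tau$ and a long but finite time, and its constants are too poor to predict behavior at $\gamma=0.99$. It applies to Q-functions fitted to convergence on a buffer, and not to all estimators. Finally, we do not know whether Theorem 4.3 extends to $N\ll H^2$, or whether the logarithm in Theorem 4.4 iii) is necessary.

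## A Proofs

We repeatedly use the resolvent identity. If $V_1,V_2$ are the values of one policy under state transition matrices $P_1,P_2$, then

$$V_1-V_2=\gamma(I-\gamma P_1)^{-1}(P_1-P_2)V_2.\tag{5}$$

### A.1 Proof of Theorem 4.1

We drop the superscript $\pi$ from hatted quantities. By definition,

$$\hat Q=T^\pi\hat Q+e.\tag{6}$$

Since $T^\pi$ is affine, taking expectations proves the first claim. It also gives $\mathbb E\hat V-V^\pi=G^\pi\pi c$, so the last claim follows from the bound on $c$.

**Decoupling one state.** Fix $s$, and write $\pi_a=\pi(a|s)$ and $n_a=n(s,a)$. In the empirical chain started at $x$, let $t_s\ge0$ be the hitting time of $s$. Let $f(x)$ be the mean of $\gamma^{t_s}$, and let $u(x)$ be the mean discounted regularized reward collected before $t_s$. Neither function depends on the samples at $s$. With $g=\hat G(s,s)\le H$, the Markov property gives

$$\hat V=u+f\,\hat V(s),\qquad\hat G(\cdot,s)=gf.$$

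Set $W=1-\gamma f\in[0,1]$. The identity $g=1+\gamma g(\hat P_\pi f)(s)$ becomes

$$g\,(\hat P_\pi W)(s)=1.$$

Let $Z_a$ be the first sample of $(s,a)$. The samples of a pair are exchangeable, so

$$\sum_a\pi_a\,\mathbb E[gW(Z_a)]=1.\tag{7}$$

**Resampling one transition.** Fix $a$. If $\pi_a=0$, then $\hat V$ is independent of the samples of $(s,a)$ and $c(s,a)=0$. Otherwise, let $Z=Z_a$ and let $Z'$ be an independent copy. Primes denote quantities for the buffer in which $Z'$ replaces $Z$. For a function $\phi$ on $S$, write $\delta\phi=\phi(Z)-\phi(Z')$.

We have $c(s,a)=\gamma\mathbb E[\delta\hat V]$. Exchanging $Z$ and $Z'$ gives $c(s,a)=-\gamma\mathbb E[\delta\hat V']$. Applying Eq. 5 in both orders yields

$$\hat V-\hat V'=\frac{\gamma\pi_a}{n_a}\,f\,g\,\delta\hat V'=\frac{\gamma\pi_a}{n_a}\,f\,g'\,\delta\hat V.\tag{8}$$

Averaging the two expressions for $c$ and using $\gamma\,\delta f=-\delta W$, we obtain

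$$c(s,a)=-\frac{\gamma\pi_a}{2n_a}\,\mathbb E\big[g\,\delta W\,\delta\hat V'\big].\tag{9}$$

Eq. 8 at the state $s$ gives $g\,\delta\hat V'=g'\,\delta\hat V$. The integrand in Eq. 9 is therefore invariant under the exchange, which reverses the sign of $\delta W$. Its expectation is thus twice its expectation on $\{\delta W>0\}$. On that event $\delta W\le W(Z)$, so

$$|c(s,a)|\le\frac{\pi_a}{n_a}\,\mathbb E\big[gW(Z)\,|\delta\hat V'|\big].\tag{10}$$

Now use $|\delta\hat V'|\le2H$, multiply by $n_a$, and sum with Eq. 7. ∎

### A.2 Proof of Lemma 4.2

The function $q_k$ is the fixed point of $q\mapsto T^\star q+r_k$, so $\pi_k$ is optimal for $R+r_k$.

**Recursion for $r_k$.** By Eq. 1,

$$q_{k+1}=\beta q_k+\lambda\hat Q^k+z_k,\qquad z_k=\frac{\lambda\beta^M}{1-\beta^M}(\hat Q^k-\hat Q^{k-M}),\qquad\|z_k\|_\infty\le2H\lambda^2.\tag{11}$$

Hence $d=q_{k+1}-q_k$ satisfies $\|d\|_\infty\le4H\lambda$. Eq. 6 and $T^{\pi_k}q_k=T^\star q_k$ give

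$$q_{k+1}-T^{\pi_k}q_{k+1}=\beta r_k+\lambda e_k+z_k-\gamma P\pi_kz_k.$$

By Jensen's inequality and Hoeffding's lemma,

$$T^\star q_{k+1}-T^{\pi_k}q_{k+1}=\gamma P\big(\tau\log(\pi_ke^{d/\tau})-\pi_kd\big)\in[0,\,8H^2\lambda^2/\tau].$$

Since $\tau\le2H$, it follows that $\|r_{k+1}-\beta r_k-\lambda e_k\|_\infty\le16H^2\lambda^2/\tau$. After unrolling, $\zeta_k$ is within $16H^2\lambda/\tau$ of the martingale sum $\lambda\sum_{i<k}\beta^{k-1-i}(e_i-c_i)$.

**The martingale.** In the notation of App. A.1, $\hat V$ is a convex combination of $u$ and $u+2Hf$. Both lie in $[0,2H]$ and are independent of the samples at $s$. Thus $e(s,a)^2$ is at most the sum of the squared sampling errors of these two functions, and $\mathbb E[e(s,a)^2]\le2H^2/m$.

Each coordinate of the martingale sum therefore has increments bounded by $B=4H\lambda$ and predictable variation at most $v=2H^2\lambda/m$. Such a sum is sub-gamma with variance $v$ and scale $B/3$ (Freedman, 1975). The expected maximum of the $|S||A|$ absolute values is then at most $\sqrt{2v\iota}+B\iota/3$ (Boucheron et al., 2013, Cor. 2.6). This proves Eq. 3.

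**The loss.** Optimality of $\pi_k$ for $R+r_k$ gives

$$V^\star+G^{\pi^\star}\pi^\star r_k\le V^{\pi_k}+G^{\pi_k}\pi_kr_k,$$

so $L(\pi_k)\le2\|r_k\|_G$. Both $q_0$ and $T^\star q_0$ lie in $[0,2H]$, so $\|r_0\|_\infty\le2H$. Eq. 4 follows from Eq. 3. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.1.** *For the counts in Eq. 2 with $N\ge128H^2$,*

$$\|c\|_G\le16H^2\sqrt\Lambda/N+L(\pi)/20.$$

*Proof.* Put $\vartheta=1/(8H)$, so that $\pi_a/n_a\le2/N\le\vartheta^2$. For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Total variance under any policy.** Let $\sigma^2(s,a)$ be the variance of $V^\star$ under $P(\cdot|s,a)$, and let $U=2H-V^\star$. Since $V^\star(s)\ge Q^\star(s,a)\ge\gamma PV^\star(s,a)$, we have $PU(s,a)\ge U(s)-2$. By convexity, $(PU)^2\ge U(s)^2-8H$. Also $P(U^2)\le\gamma P(U^2)+4H$. Hence

$$\sigma^2(s,a)\le\gamma P(U^2)(s,a)-U(s)^2+12H.$$

Applying $G^\mu\mu$ telescopes the first two terms, giving $G^\mu\mu\sigma^2\le12H^2$ for every policy $\mu$. By Cauchy–Schwarz,

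$$G^\mu\mu\sigma\le G^\mu\sqrt{\mu\sigma^2}\le\sqrt{12H^3}.\tag{12}$$

**Mean square error of the fitted value.** Let $\mathcal E=\max_x\|\hat V(x)-V^\star(x)\|_2$. Fix $s$ and write $D\phi=((\hat P_\pi-P_\pi)\phi)(s)$. Let $\tilde V$ be the value of $\pi$ with the true transitions at $s$ and the empirical ones elsewhere. Put $y=D\tilde V$. By Eq. 5, $\hat V-\tilde V=\gamma gfy$, so

$$|\hat V-\tilde V|\le H|y|,\qquad|D\hat V|\le|y|+H|y\,Df|.$$

Condition on the samples outside $s$. Then $(y,Df)=\sum_i(y_i,\phi_i)$ is a sum of independent centered pairs, one per sample, with $|\phi_i|\le\vartheta^2$ and $\sum_i\mathbb E\phi_i^2\le\vartheta^2/4$. Expanding the product and applying Cauchy–Schwarz to the cross terms gives

$$\mathbb E[y^2(Df)^2]\le\sum_i\mathbb E[y_i^2\phi_i^2]+3\sum_i\mathbb Ey_i^2\sum_j\mathbb E\phi_j^2\le\vartheta^2\,\mathbb Ey^2.$$

Removing the conditioning, we get $\|D\hat V\|_2\le\frac98\|y\|_2$.

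Next, $\mathbb Ey^2\le\vartheta^2\sum_a\pi_a\,\mathbb E\operatorname{Var}_{P(\cdot|s,a)}(\tilde V)$. By Minkowski's inequality,

$$\|y\|_2\le\vartheta\Big(\sqrt{(\pi\sigma^2)(s)}+\mathcal E+H\|y\|_2\Big).$$

Since $H\vartheta=1/8$ and $9/56<1/6$, these bounds give

$$\|D\hat V\|_2\le\frac{\sqrt{(\pi\sigma^2)(s)}+\mathcal E}{6H}.$$

By Eq. 5, $\hat V-V^\pi=\gamma G^\pi(\hat P_\pi-P_\pi)\hat V$. Minkowski's inequality and Eq. 12 now yield $\mathcal E\le L(\pi)+(\sqrt{12H}+\mathcal E)/6$. Therefore

$$\mathcal E\le\tfrac65L(\pi)+\sqrt H.\tag{13}$$

**The perturbation.** By Eq. 8, $|\hat V-\hat V'|\le|\delta\hat V'|/64$. Hence $|\delta\hat V'|\le\frac{64}{63}|\hat V'(Z)-\hat V(Z')|$. Here $Z$ is independent of $\hat V'$, and $Z'$ is independent of $\hat V$. Comparing both terms with $V^\star$ and using Eq. 13,

$$\|\delta\hat V'\|_2\le\tfrac{64}{63}\big(\sqrt2\,\sigma(s,a)+2\mathcal E\big)\le1.5\,\sigma(s,a)+2.1\sqrt H+2.5L(\pi).$$

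Since $gW\le H$, Eq. 7 gives $\mathbb E[g^2W(Z)^2]\le\min\{H^2,H/\pi_a\}$. Eq. 2 and the AM–GM inequality give $n_a\ge N\max\{\pi_a/2,\sqrt{2\pi_a\epsilon/|A|}\}$. Applying Cauchy–Schwarz in Eq. 10,

$$|c(s,a)|\le\frac{\min\{H\pi_a,\sqrt{H\pi_a}\}}{n_a}\,\|\delta\hat V'\|_2\le\frac{2\sqrt{H\Lambda}}{N}\,\|\delta\hat V'\|_2.$$

With Eq. 12 and $\Lambda\le H$, this gives $\|c\|_G\le16H^2\sqrt\Lambda/N+5H^2L(\pi)/N$, which proves the lemma. ∎

To prove the theorem, put $X=32H^2\sqrt\Lambda/N+2H\nu$. Eq. 4 and Lemma A.1 give

$$\mathbb EL(\pi_k)\le X+4H^2\beta^k+\frac\lambda{10}\sum_{i<k}\beta^{k-1-i}\,\mathbb EL(\pi_i).$$

We have $\lambda\sum_{i<k}\beta^{k-1-i}(1-\lambda/2)^i\le2(1-\lambda/2)^k$. Induction on $k$ then gives $\mathbb EL(\pi_k)\le\frac{10}9X+5H^2(1-\lambda/2)^k$. ∎

### A.4 Proof of Theorem 4.4

#### A.4.1 The MDP

Set $\theta=10^{-4}$. The construction takes a number $p\in[1/\Lambda,3/4]$ and an integer $\ell\ge0$ with $p\ell\le\theta$. Both are chosen in App. A.4.5. Define

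$$w=\frac\theta{Hp},\qquad\Delta=\frac{H\sqrt p}{12},\qquad\kappa=\frac{Hw\Delta}N=\frac{\theta H}{12N\sqrt p},\qquad b=\frac\kappa{100}.$$

Then $\ell/H\le w\le\theta$ and $p(\ell+1)\le3/4$. For $C_*$ large enough, we also have

$$H\ge10,\qquad\Delta\ge8/\theta,\qquad N\ge\max\{H/\theta,2/\theta^2\},\qquad\kappa\le\theta.$$

Take $\tau$ small enough that $\tau\log|A|\le\theta\kappa/H$.

The *sites* are the integer pairs $(t,j)$ with $0\le t\le\lceil1/p\rceil$ and $|j|\le p^{-1/2}+2$. We call $t$ the layer. A site is *open* if $t<1/p$ and $|j|\le p^{-1/2}$. All other sites are absorbing.

For an open site $s=(t,j)$, put $s^+=(t+1,j+1)$ and $s^-=(t+1,j-2)$. Add a *coin state* $s^\circ$ and *corridor states* $s_1,\dots,s_\ell$, and set $s_{\ell+1}=s$. The transitions are as follows.

- At $s$, there are $|A|-1$ *stay* actions, which return to $s$. The remaining action, *move*, leads to $s^+$, $s^\circ$ and $s_1$ with probabilities $w$, $w$ and $1-2w$.
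- At $s^\circ$, every action leads to $s$ or $s^-$ with equal probability.
- At $s_i$ for $1\le i\le\ell$, every action leads to $s_{i+1}$.

Define $\Phi(t,j)=H/2+j\Delta$, $\Phi(s^\circ)=\Phi(s)-\Delta$ and $\Phi(s_i)=\Phi(s)$. Then $\Phi\in[H/4,3H/4]$, and $P\Phi(x,a)=\Phi(x)$ for every pair.

The reward is $R=\Phi/H+R_0\in[0,1]$, where $R_0=b$ on moves. If $\ell\ge1$, then at each corridor state and absorbing site all actions but one are *penalized*, with $R_0=-1/4$. Elsewhere $R_0=0$. The term $\Phi/H$ contributes exactly $\Phi$ to the true value of every policy.

Call a policy *trapped* if it moves with probability at most $p$ at each open site, and gives the penalized actions total probability at most $\theta\kappa/H$ at each state. For such a policy, penalties and entropy together contribute at most $\theta\kappa$ in absolute value to any value function, true or empirical.

#### A.4.2 Trapped policies are suboptimal

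Start at $(0,0)$, always move, and avoid penalties. Stop at an independent time that equals $i$ with probability $(1-\gamma)\gamma^i$. Its mean is at most $H$.

- The final state is a coin state with probability at most $w\le\theta$.
- Its layer has mean at most $2wH$, and so is at least $1/p$ with probability at most $2\theta$.
- The martingale $(\Phi-H/2)/\Delta$ makes at most $3wH$ nonzero steps in expectation, each of size one. Its final absolute value therefore exceeds $p^{-1/2}$ with probability at most $3\theta$.

Each corridor state is at most as likely as its site. The final state is thus an open site with probability at least $(1-6\theta)/(\ell+1)$, and

$$(V^\star-\Phi)(0,0)\ge\frac{(1-6\theta)\,bH}{\ell+1}.$$

A trapped policy has $V^\pi-\Phi\le bpH+100\theta b$. Since $p(\ell+1)\le3/4$ and $\ell+1\le H$, every trapped policy satisfies

$$L(\pi)\ge\frac{bH}{5(\ell+1)}=\frac{\theta H^2}{6000\,(\ell+1)N\sqrt p}.\tag{14}$$

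#### A.4.3 The bias opposes escape

**Lemma A.2.** *Let $\pi$ be trapped, and let $s$ be an open site with $\pi(\mathrm{move}|s)\ge2p/3$. Then*

$$\mathbb E\big[\hat Q(s,\mathrm{move})-\hat Q(s,\mathrm{stay})\big]\le-\kappa/25.$$

*Proof.* We first evaluate Eq. 9 for $a=\mathrm{move}$ at an arbitrary open site $s$. Write $\mathbb E_*$ for expectation given $(Z,Z')$. Samples at different states remain independent under this conditioning.

For an open site $x$, let $J(x)$ be $H\pi(\mathrm{move}|x)$ times the fraction of its move samples that lie in $\{x^+,x^\circ\}$. The conditioning fixes at most one sample. So, in either buffer,

$$\mathbb E_*J(x)\le2wHp+2H/N\le4\theta.$$

**The factors $W$ and $g$.** Let $\hat\rho_x=\hat P_\pi(x|x^\circ)$. It is independent of $(Z,Z')$, has mean $1/2$, and satisfies $\mathbb E|2\hat\rho_x-1|\le\sqrt{2/N}\le\theta$. The layer never decreases, so

$$W(s)=\frac1H,\qquad W(s_1)=1-\gamma^{\ell+1}\le\frac{\ell+1}H,\qquad W(s^+)=1,\qquad W(s^\circ)=1-\gamma^2\hat\rho_s.$$

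Hence $1/g=(\hat P_\pi W)(s)\le(1+J(s)+p\ell)/H$. It follows that

$$\mathbb E_*[H-g]\le5\theta H.\tag{15}$$

**The factor $\hat V'$.** Write $\hat V'=\Phi+Y+Y_0$, where $Y=\hat G'\Phi/H-\Phi$. The remainder $Y_0$ is the empirical regularized value for $R_0$, so $|Y_0|\le bpH+\theta\kappa\le\theta\Delta$.

The function $Y$ solves $Y=\gamma\hat P'_\pi(\Phi+Y)-\gamma\Phi$, and vanishes at absorbing sites. For an open site $x$, this equation gives

$$|Y(x_1)|\le|Y(x)|,\qquad|Y(x^\circ)|\le\Delta|2\hat\rho_x-1|+|Y(x)|+|Y(x^-)|.$$

Insert these bounds in the equation at $x$ and move $\gamma|Y(x)|$ to the left. This yields

$$|Y(x)|\le J'(x)\big(2\Delta+|Y(x^+)|+|Y(x^-)|\big).$$

The two factors are independent, because $Y(x^\pm)$ depends only on later layers. Backward induction on the layer gives $\mathbb E_*|Y(x)|\le9\theta\Delta$ at every site. Consequently,

$$\mathbb E_*|\hat V'(x)-\Phi(x)|\le20\theta\Delta\qquad\text{for }x\in\{s^+,s^\circ,s_1\}.\tag{16}$$

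**The perturbation.** Given $\hat\rho_s$, the covariance of $W(Z)$ and $\Phi(Z)$ is $w\Delta\,(W(s^+)-W(s^\circ))$. Therefore

$$\tfrac12\mathbb E[H\,\delta W\,\delta\Phi]=\tfrac12\gamma^2Hw\Delta.$$

We have $|\delta W|\le\mathbf 1\{Z\ne Z'\}$, $\Pr(Z\ne Z')\le4w$ and $|\delta\Phi|\le2\Delta$. By Eqs. 15 and 16, replacing $H$ by $g$ and $\Phi$ by $\hat V'$ changes the left side by at most

$$2w\,(10\theta H\Delta+40\theta H\Delta)=100\theta Hw\Delta.$$

Since $Hw\Delta=N\kappa$ and $\gamma\ge0.9$, Eq. 9 gives

$$\frac\kappa4\cdot\frac{N\pi_a}{n_a}\le-c(s,\mathrm{move})\le\kappa\cdot\frac{N\pi_a}{n_a}.$$

Thus $-2\kappa\le c(s,\mathrm{move})\le0$ at every open site. Moreover, $n_a\le Np+N\epsilon/|A|+1\le3Np$. If $\pi_a\ge2p/3$, it follows that $c(s,\mathrm{move})\le-\kappa/18$.

**The estimated advantage.** By Theorem 4.1, $U=\mathbb E\hat V-\Phi$ is the true regularized value of $\pi$ for $R_0+c$. The perturbation vanishes on deterministic transitions. At coin states, Theorem 4.1 gives $|\pi c|\le4H/N$, and their expected discounted number of visits is at most $1+Hpw\le2$. Hence

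$$w\|U\|_\infty\le w\big(2\kappa Hp+\theta\kappa+8H/N\big)\le2\theta\kappa+\theta^2\kappa+8\kappa/\Delta\le4\theta\kappa.$$

Along the corridor, $|U(s_1)-U(s)|\le(\ell/H)\|U\|_\infty+\theta\kappa\le5\theta\kappa$. The expected advantage of moving is therefore at most

$$b+c(s,\mathrm{move})+4w\|U\|_\infty+5\theta\kappa\le\Big(\frac1{100}-\frac1{18}+21\theta\Big)\kappa\le-\frac\kappa{25}.\qquad∎$$

#### A.4.4 The iterates stay trapped

Suppose that at some deterministic time $k_0\le M$ every move probability is at most $2p/3$. Suppose also that the condition on penalized actions holds at all times $k\ge k_0$. We show that the iterates then stay trapped up to time $e^{\sqrt M}$, with probability tending to one.

The stay actions at a site have equal values in every fitted Q-function, and also in the initial stacks used below. So $\pi_k(\mathrm{move}|s)$ is an increasing function of

$$d_k=q_k(s,\mathrm{move})-q_k(s,\mathrm{stay}).$$

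Let $d^-<d^+$ be the values at which it equals $2p/3$ and $p$. Both are proportional to $\tau$, so we may assume $|d^\pm|\le\kappa/100$.

By Eq. 11, $|d_{k+1}-d_k|\le8H\lambda$. While $\pi_k$ is trapped and $d_k\ge d^-$, Lemma A.2 bounds the conditional mean of this increment by

$$-\lambda\kappa/25+\lambda\kappa/100+4H\lambda^2\le-\lambda\kappa/50$$

for large $M$. By Hoeffding's lemma, $\exp(\omega d_k)$ with $\omega=\kappa/(1600H^2\lambda)$ is a supermartingale while these two conditions hold.

Suppose the first escape occurs at $s$. Starting one step after the last time that $d_k\le d^-$, the process must rise by at least $d^+-d^--8H\lambda$ while both conditions hold. For a fixed site and starting time, the maximal inequality bounds the probability of this by $e^{-c'/\lambda}$ for large $M$, where $c'>0$ does not depend on $M$. Since $1/\lambda=M/\log M$, the union bound over sites and starting times up to $e^{\sqrt M}$ tends to zero.

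#### A.4.5 The iterates enter the trap

It remains to choose $p$ and $\ell$, and to check the hypotheses of App. A.4.4 with probability tending to one. Eq. 14 then gives each bound.

**Case i).** Take $p=1/\Lambda$, $\ell=0$ and $k_0=0$. The earlier task is the same MDP with $b$ replaced by $-b$. Its optimal value lies between $\Phi$ and $\Phi+H\tau\log|A|$. Hence $d_0\le-b+H\tau\log|A|\le d^-$ for small $\tau$.

**Case ii).** Take $p=\max\{3/(2|A|),1/H\}$, $\ell=0$ and $k_0=0$. The initial policy is uniform, and $1/|A|\le2p/3$.

**Case iii).** Take $\ell=\lceil C_1\log H\rceil$, with a universal constant $C_1$ fixed below. If $\Lambda<\ell/\theta$, then $\sqrt\Lambda/\log H$ is bounded by a universal constant, and case ii) proves the claim. Otherwise take $p=1/\Lambda$, so that $p\ell\le\theta$.

Put $K=4\log(|A|H/(\theta\kappa))$, and let $k_0$ be the first time with $1-\beta^{k_0}\ge K\tau$. For small $\tau$ we have $k_0\le M$, and $(1-\beta^{k_0})/\tau\to K$ as $M\to\infty$.

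In every fitted Q-function, a penalized action is worth exactly $1/4$ less than the unpenalized one. By Eq. 1, for all $k\ge k_0$ the penalized actions have total probability at most $|A|e^{-K/4}=\theta\kappa/H$, as required.

We now bound the move probabilities at time $k_0$. The empty stack has $r_0=-R-\gamma\tau\log|A|$. Eq. 10 gives $\|c_i\|_\infty\le4H^2/N$. Apply Lemma 4.2, divide the reward by $\tau$, and discard the constant and the multiple of $\Phi$, which do not affect the optimal policy. We find that $\pi_{k_0}$ is optimal, with entropy weight one, for a reward

$$KR_0+y+o(1).$$

Here $o(1)$ tends to zero in probability, $y$ vanishes on deterministic transitions, and $\|y\|_\infty\le4K_1$ with $K_1=KH^2/N$. Since $K\le4\log(12|A|N/\theta^2)$ and $N\ge H^2$, we have $K_1=O(\log(|A|H))$. Also $Kb\le K_1$.

The regularized optimal policy is Lipschitz in the reward. It therefore suffices to show that, for every such $y$, the optimal policy for $KR_0+y$ moves with probability at most $p/2$.

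Let $F$ be the optimal value of this problem, and let $d(s)$ be the optimal Q-value of moving minus that of staying. Put $a_0=\log(|A|-1)\ge\frac12\log|A|$. At an open site, the Bellman equation reads

$$F(s)=H\log\big(|A|-1+e^{d(s)}\big)\ge Ha_0.\tag{17}$$

At a corridor state or absorbing site, the optimal reward plus entropy per step is $\log(1+(|A|-1)e^{-K/4})\le a_0/4$. So $F\le Ha_0$ at absorbing sites. Since $\ell\le\theta H$, we also get

$$F(s_1)-F(s)\le(1-\gamma^\ell)\big(Ha_0/4-F(s)\big)\le-a_0\ell/2.$$

We prove by backward induction on the layer that $F\le H(a_0+p)$ at every site. At an open site $s$, the induction hypothesis and Eq. 17 give

$$F(s^\pm)\le F(s)+Hp,\qquad F(s^\circ)\le F(s)+Hp+4K_1+\log|A|.$$

Consequently,

$$d(s)\le5K_1+2\theta+\theta(4K_1+\log|A|)-\frac{a_0\ell}3\le O(\log(|A|H))-\frac\ell6\log|A|.$$

Since $\log(|A|H)\le2\log|A|\log H$, a large universal $C_1$ makes this at most $-\log(2H)\le\log(p/2)$. The move probability is then at most $e^{d(s)}\le p/2$. Eq. 17 gives $F(s)\le H(a_0+p)$, which completes the induction and the proof. ∎
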